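# A NULL-SPACE PROOF OF THE TRACE CRITERION FOR THE EDGE-BASED SDP RELAXATION OF SENSOR NETWORK LOCALIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zheng, Ye, and Boyd showed that their edge-based semidefinite programming (ESDP) relaxation carries a certificate of accuracy. Suppose that the distances are exact and that a sensor has at least one sensor neighbor. If its individual trace is zero in a max-rank solution, then its computed position is the true one and is shared by all solutions. We prove this theorem in a few lines, by applying one matrix block to one null vector. The proof uses no Schur complement, determinant, small perturbation, or relative interior. It also gives the invariance of the position, though not its correctness, in convex models for noisy distances.

**Key words.** sensor network localization, semidefinite programming, individual trace, max-rank solution, null space

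**AMS subject classifications.** 90C22, 15B48

## 1. Introduction.

The nodes of a wireless sensor network often have to infer their positions from distances to nearby nodes. These distances may determine some positions and leave others ambiguous. A localization method is therefore more useful if it can also report which of its answers are correct.

The problem has the following model. We are given anchors $a_1,\dots,a_m\in R^d$, a set $N_x$ of sensor–sensor pairs, and a set $N_a$ of sensor–anchor pairs. The unknown true positions $\bar x_1,\dots,\bar x_n\in R^d$ of the sensors satisfy

$$
\|\bar x_i-\bar x_j\|^2=d_{ij}^2\quad\forall\,(i,j)\in N_x,\qquad
\|\bar x_i-a_k\|^2=\bar d_{ik}^{\,2}\quad\forall\,(i,k)\in N_a,
\tag{1.1}
$$

where the right-hand sides are known. The semidefinite programming (SDP) relaxation of Biswas and Ye [2] represents the positions by $X=[x_1,\dots,x_n]$ and their inner products by a symmetric matrix $Y$, and it requires

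$$
Z=\begin{pmatrix} I & X\\ X^T & Y\end{pmatrix}
\tag{1.2}
$$

to be positive semidefinite. The ESDP relaxation of Wang, Zheng, Ye, and Boyd [11] requires this only of one small principal submatrix for each edge.

In both models, the accuracy of sensor $i$ is tested through its *individual trace*

$$
t_i(Z)=Y_{ii}-\|x_i\|^2 .
$$

This test has been studied in, e.g., [2, 9, 10, 11, 7, 4]. For the full SDP, [2] used the trace as an error measure, [9] characterized unique localizability through max-rank solutions, and [10] showed that a zero trace at a relative interior solution makes the position invariant. For ESDP, [11, Theorem 4.2] established the criterion at max-rank solutions, and [7] proved that, for exact distances, a zero trace at a relative interior solution is also necessary for invariance. The test was carried over to a sparse sum-of-squares relaxation in [4].

Our purpose is to give a simpler proof of [11, Theorem 4.2]. A zero trace provides an explicit null vector of a block of $Z$. By maximality of the rank, this vector is also annihilated by the same block of any other solution $Z'$. The first $d$ rows of that equation say that $x_i'=x_i$.

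The middle step is a classical property of the semidefinite cone [1, 8], which we prove where it is used. Null-space arguments of this kind underlie facial reduction for localization [5] and uniqueness results for matrix completion [6]. The idea of averaging two solutions to compare ranks is already in [9, 11]. Our contribution is only the observation that the position can be read directly from the null vector, so that the other steps of the earlier proofs can be dropped. Section 4 makes this comparison precise.

We write $A\succeq0$ when $A$ is symmetric and positive semidefinite, and $\mathrm{Null}(A)$ for its null space. The $d\times d$ identity matrix is $I$, and $(u;w)$ is the column vector obtained by stacking $u$ on $w$. The parts of a second matrix $Z'$ of the form (1.2) are denoted by $x_i'$ and $Y'$.

## 2. The ESDP model and its max-rank solutions.

For an edge $(i,j)\in N_x$, which we regard as an unordered pair, define the block

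$$
Z^{ij}=\begin{pmatrix} I & x_i & x_j\\ x_i^T & Y_{ii} & Y_{ij}\\ x_j^T & Y_{ij} & Y_{jj}\end{pmatrix}.
$$

The ESDP relaxation, stated in [11] for $d=2$, asks for a matrix $Z$ of the form (1.2) with

$$
\begin{array}{ll}
Y_{ii}-2Y_{ij}+Y_{jj}=d_{ij}^2 & \forall\,(i,j)\in N_x,\\[2pt]
Y_{ii}-2a_k^Tx_i+\|a_k\|^2=\bar d_{ik}^{\,2} & \forall\,(i,k)\in N_a,\\[2pt]
Z^{ij}\succeq0 & \forall\,(i,j)\in N_x.
\end{array}
\tag{2.1}
$$

Entries of $Y$ that do not occur in (2.1) play no role. The solution set is convex. By (1.1), it contains the *true solution*, given by $X=\bar X=[\bar x_1,\dots,\bar x_n]$ and $Y=\bar X^T\bar X$.

DEFINITION 2.1. *A solution $Z$ of* (2.1) *is a max-rank solution if* $\mathrm{Rank}(Z^{ij})\ge\mathrm{Rank}(Z'^{\,ij})$ *for every solution $Z'$ and every $(i,j)\in N_x$.*

This is the notion used in [11]. It matters in practice because path-following methods produce such solutions (see [3, 11]), but our proof does not depend on that fact.

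We need only two elementary properties of matrices $A,B\succeq0$ of the same order:

$$
v^TAv=0\ \Longrightarrow\ Av=0,
\tag{2.2}
$$

$$
\mathrm{Null}(A+B)=\mathrm{Null}(A)\cap\mathrm{Null}(B).
\tag{2.3}
$$

For (2.2), write $A=R^TR$, so that $v^TAv=\|Rv\|^2$. For (2.3), if $(A+B)v=0$, then the nonnegative numbers $v^TAv$ and $v^TBv$ add up to zero, and (2.2) applies to each. The reverse inclusion is clear.

One could instead define a max-rank solution as one that maximizes the sum of the block ranks. This is equivalent, since by (2.3) each block of the midpoint of two solutions has rank at least that of the corresponding block of either one.

## 3. Theoretical analysis of the trace criterion.

### 3.1. The criterion for ESDP.

The following is [11, Theorem 4.2], in any dimension $d$.

THEOREM 3.1. *Let $Z$ be a max-rank solution of* (2.1), *with exact distances* (1.1), *and let sensor $i$ belong to an edge of $N_x$. If $t_i(Z)=0$, then $x_i'=x_i$ for every solution $Z'$ of* (2.1). *In particular, $x_i$ is the true position $\bar x_i$.*

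*Proof.* Fix an edge $(i,j)\in N_x$ and a solution $Z'$, and put $A=Z^{ij}$ and $B=Z'^{\,ij}$. Since $(Z+Z')/2$ is a solution, $\mathrm{Rank}(A+B)\le\mathrm{Rank}(A)$. Hence the subspace $\mathrm{Null}(A)\cap\mathrm{Null}(B)$ in (2.3) has dimension at least that of $\mathrm{Null}(A)$, which means that

$$
\mathrm{Null}(A)\subseteq\mathrm{Null}(B).
\tag{3.1}
$$

The vector $v=(-x_i;1;0)$ satisfies $v^TAv=Y_{ii}-\|x_i\|^2=0$. Thus $Av=0$ by (2.2), and $Bv=0$ by (3.1). The first $d$ entries of $Bv$ are $x_i'-x_i$, so $x_i'=x_i$. Taking $Z'$ to be the true solution gives $x_i=\bar x_i$. ∎

The requirement that $i$ belong to an edge of $N_x$ is implicit in [11], whose proof works with a block containing $i$. It cannot be dropped, because (2.1) places no conic constraint on any other sensor.

*Example* 1. Let $d=2$, and suppose that the only measurement involving sensor $i$ is a distance $\bar d_{ik}>0$ to one anchor. In any max-rank solution, move $x_i$ to an arbitrary point of the circle of radius $\bar d_{ik}$ about $a_k$, and set $Y_{ii}=\|x_i\|^2$. No block changes, so the result is again a max-rank solution. Its $i$th trace is zero, although $x_i$ is not determined.

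### 3.2. Other blocks and noisy distances.

The proof of invariance used only one block and the convexity of the solution set. For a set $C$ of sensors, let $Z^C$ be the principal submatrix of $Z$ formed by its first $d$ indices and the indices of the sensors in $C$.

COROLLARY 3.2. *Let $F$ be a convex set of matrices of the form* (1.2) *on which $Z^C\succeq0$, and let $Z\in F$ maximize the rank of $Z^C$ over $F$. If $i\in C$ and $t_i(Z)=0$, then $x_i'=x_i$ and $t_i(Z')=0$ for all $Z'\in F$.*

*Proof.* Repeat the proof above with $A=Z^C$, $B=Z'^{\,C}$, and $v=(-x_i;e_i)$, where $e_i\in R^{C}$ is the unit vector of sensor $i$. The first $d$ rows of $Bv=0$ give $x_i'=x_i$. The row of sensor $i$ then gives $Y'_{ii}=x_i'^Tx_i=\|x_i'\|^2$. ∎

The full SDP is the case in which $C$ contains all sensors. The node-based relaxation of [11] is the case in which $C$ is a sensor together with its sensor neighbors. A sensor with no sensor neighbor is covered once the constraint $Z^{\{i\}}\succeq0$ is added to (2.1). Since every solution of the full SDP solves (2.1), the corollary also shows that a zero trace as in Theorem 3.1 is zero in every solution of the full SDP; this is [11, Theorem 4.4].

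For noisy distances, one keeps the conic constraints and minimizes a convex function of the residuals of the equations in (2.1), such as the sum of their absolute values. The optimal set is convex, so Corollary 3.2 applies to it. Here the conclusion is invariance only, since the true solution need not be optimal.

## 4. Comparison to other proofs.

### 4.1. Comparison with the determinant argument.

The proof in [11] mixes $Z$ with the true solution and expands the $2\times2$ Schur complement of a block of the mixture. If $x_i\ne\bar x_i$, its determinant is positive, so the rank of the block rises from 3 to 4. That computation assumes that the other sensors have positive traces. When a neighbor has zero trace, the block starts at rank 2 and a separate argument is needed. In Theorem 3.1 the neighbor is multiplied by the last entry of $v$, which is zero, so no cases arise and no rank is computed.

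### 4.2. Comparison with the relative interior argument.

The simplest earlier argument known to us is that of Tseng [10], which is also the setting of [7, 4]. In our notation it runs as follows. If $Z$ is in the relative interior of the solution set and $Z'$ is a solution, then $Z^\pm=Z\pm\epsilon(Z'-Z)$ are solutions for small $\epsilon>0$. Their traces are nonnegative, and

$$
t_i(Z)=\tfrac12t_i(Z^+)+\tfrac12t_i(Z^-)+\epsilon^2\|x_i'-x_i\|^2 .
\tag{4.1}
$$

Hence $t_i(Z)=0$ forces $x_i'=x_i$.

This argument is also short, but its hypothesis is not the rank hypothesis of the theorem. To obtain Theorem 3.1 from it, one must show that a max-rank solution is a relative interior point. With the standard proof of that fact, the complete route has three steps:

1. Prove the inclusion (3.1) for every block.
2. Restrict each pair of blocks $A,B$ to the range of $A$, where $A$ is positive definite, and choose $\epsilon$ so small that $A-\epsilon(B-A)\succeq0$ for all blocks at once.
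3. Verify (4.1) and the nonnegativity of the traces.

Our proof performs step 1 for a single block and replaces steps 2 and 3 by the product $Bv$.

Nothing is lost by doing so. If $Z^-$ is a solution, then $(1+\epsilon)A-\epsilon B\succeq0$, which gives (3.1) by (2.2). Relative interior solutions are thus max-rank solutions, and Tseng's statement is a case of Corollary 3.2. The reverse implication can fail with noisy data, where our proof still applies.

*Example* 2. Take the four anchors $(\pm1,0)$, $(0,\pm1)$ and two sensors with $d_{12}^2=2$. Sensor 1 reports squared distance 1 to every anchor. Sensor 2 reports squared distance 2 to $(\pm1,0)$ and 4 to $(0,\pm1)$. We minimize the sum of the absolute residuals subject to $Z^{12}\succeq0$.

With $x_2=(p;q)$, the anchor residuals of sensor 2 are $Y_{22}-1\mp2p$ and $Y_{22}-3\mp2q$. The sum of the first two exceeds the sum of the last two by 4, so the objective is at least 4. To attain this value, all other residuals must vanish. The optimal set is therefore

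$$
x_1=0,\qquad Y_{11}=Y_{12}=0,\qquad Y_{22}=2,\qquad |p|\le\tfrac12,\quad|q|\le\tfrac12 .
$$

The block $Z^{12}$ has rank 3 everywhere on this square, and $t_1=0$. Corollary 3.2 thus applies at every optimal solution, including the four corners, which are not relative interior points.

## 5. Future directions.

We have treated only the sufficiency of an exactly zero trace. Pong and Tseng [7] proved its necessity for exact distances. They also showed that a zero trace need not indicate an accurate position under noise, and they introduced a robust model that restores such a guarantee for small noise. We have not reproved those results. It would be interesting to know how much of their analysis can be shortened by working with null vectors, or approximate null vectors, of individual blocks.

## REFERENCES

[1] G. P. Barker and D. Carlson, *Cones of diagonally dominant matrices*, Pacific J. Math., 57 (1975), pp. 15–32.

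[2] P. Biswas and Y. Ye, *Semidefinite programming for ad hoc wireless sensor network localization*, in Proceedings of the Third International Symposium on Information Processing in Sensor Networks, ACM, New York, 2004, pp. 46–54.

[3] D. Goldfarb and K. Scheinberg, *Interior point trajectories in semidefinite programming*, SIAM J. Optim., 8 (1998), pp. 871–886.

[4] J. Gouveia and T. K. Pong, *Comparing SOS and SDP relaxations of sensor network localization*, Comput. Optim. Appl., 52 (2012), pp. 609–627.

[5] N. Krislock and H. Wolkowicz, *Explicit sensor network localization using semidefinite representations and facial reductions*, SIAM J. Optim., 20 (2010), pp. 2679–2708.

[6] M. Laurent and A. Varvitsiotis, *Positive semidefinite matrix completion, universal rigidity and the Strong Arnold Property*, Linear Algebra Appl., 452 (2014), pp. 292–317.

[7] T. K. Pong and P. Tseng, *(Robust) edge-based semidefinite programming relaxation of sensor network localization*, Math. Program., 130 (2011), pp. 321–358.

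[8] M. Ramana and A. J. Goldman, *Some geometric results in semidefinite programming*, J. Global Optim., 7 (1995), pp. 33–50.

[9] A. M.-C. So and Y. Ye, *Theory of semidefinite programming for sensor network localization*, Math. Program., 109 (2007), pp. 367–384.

[10] P. Tseng, *Second-order cone programming relaxation of sensor network localization*, SIAM J. Optim., 18 (2007), pp. 156–185.

[11] Z. Wang, S. Zheng, Y. Ye, and S. Boyd, *Further relaxations of the semidefinite programming approach to sensor network localization*, SIAM J. Optim., 19 (2008), pp. 655–673.
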